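\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\tk}{^{(k)}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\St}{\overline{\mathbf{\Sigma}}}
\newcommand{\Sh}{\widehat{\mathbf{\Sigma}}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Ot}{\overline{\mathbf{\Omega}}}
\newcommand{\Oh}{\widehat{\mathbf{\Omega}}}
\newcommand{\Gt}{\overline{\mathbf{\Gamma}}}
\newcommand{\Pt}{\overline{\mathbf{\Psi}}}
\newcommand{\st}{\overline{\sigma}}
\newcommand{\voh}{\widehat{\boldsymbol{\omega}}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
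\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\Supc}{{\mathcal{S}^c}}
\newcommand{\CS}{C_{\St}}
\newcommand{\CG}{C_{\Gt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mx}[1]{\|#1\|_\infty}

\title{\textbf{On the Consistency of $\ell_{1,p}$ Multi-Task Learning of Gaussian Graphical Models: A Proof by Projection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Honorio, Jaakkola and Samaras that $\ell_{1,p}$ regularized maximum likelihood recovers the support union and the edge signs of several Gaussian graphical models.
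The estimation error solves an exact linear equation, and one orthogonal projection of that equation yields both the entrywise error bound and the absence of false edges.
We use no restricted likelihood problem, series expansion, fixed point theorem or continuation argument.
We obtain the full theorem, together with its version for finite moments, under a weaker condition on the sample size.
The graphical lasso is a special case.
\end{abstract}

\section{Introduction}

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix.
When $K$ related tasks involve the same $N$ variables, their graphs can be learnt jointly by penalizing the $\ell_p$-norm of each entry across tasks.
The main theorem of \citet[Theorem 1]{Honorio12} states that, for sub-Gaussian data and under mutual incoherence, this estimator is accurate in every entry and finds the union of the edge sets, with the correct signs.

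Their proof adapts the primal-dual witness analysis of \citet{Ravikumar11}.
Most of the labor in that analysis comes from a circularity.
The optimality conditions contain a matrix inverse, which is expanded around the true model, but the expansion is useful only once the error is known to be small and sparse.
Sparsity is therefore imposed through a second, restricted likelihood problem, and smallness is obtained from Brouwer's theorem.

In this paper, we observe that the circularity can be avoided.
The optimality conditions say at once that the \emph{inverse} of the estimate is entrywise close to the true covariance.
Moreover, the error satisfies an exact linear equation whose coefficients are these two covariance matrices.
What remains is linear algebra.

We make three contributions.
First, we prove the deterministic core of the theorem in about one page (Lemma~\ref{lem:main}), using an orthogonal projection and H\"older's inequality.
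Second, we derive the results for sub-Gaussian variables and for variables with finite moments, including the required tail bounds; no lemma of either paper above is invoked.
Third, the shorter argument is also sharper, since it removes the dominant model-dependent term from the sufficient sample size.

Section~\ref{sec:background} fixes notation and reviews earlier proofs.
Section~\ref{sec:prelims} defines the estimator and identifies the ideas that we borrow.
Section~\ref{sec:consistency} states the theorems and compares them with the originals, and Section~\ref{sec:conclusions} concludes.
Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Background} \label{sec:background}

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Description} \\
\hline
$p'$ & exponent conjugate to $p\in[1,\infty]$, so that $1/p+1/p'=1$ \\
$\bA\succ\zero$, $\bA\succeq\zero$ & $\bA$ is symmetric and positive definite, or positive semidefinite \\
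$\mx{\bA}$ & largest absolute entry of a matrix or vector \\
$\ip{\bA}{\bB}$ & $\sum_{n_1n_2}a_{n_1n_2}b_{n_1n_2}$ \\
$\mathbf{diag}(\bA)$ & $\bA$ with its off-diagonal entries set to zero \\
$\bA\otimes\bB$ & matrix with entry $a_{m_1n_1}b_{m_2n_2}$ in row $(m_1,m_2)$ and column $(n_1,n_2)$ \\
$\bA_{\Sup}$ & vector of the entries of $\bA$ on a set $\Sup$ of ordered pairs \\
$\mathbf{a}_i\in\R^K$ & entries of $\bA^{(1)},\dots,\bA^{(K)}$ at the pair $i=(n_1,n_2)$ \\
\hline
\end{tabular}
\caption{\footnotesize Symbols and conventions.}
\label{tab:notation}
\end{table}

Table~\ref{tab:notation} lists our conventions.
For a sample covariance $\Sh\succeq\zero$, the Gaussian log-likelihood of a precision matrix $\Om\succ\zero$ is, up to scaling and an additive constant:
\begin{align*}
\ell_{\Sh}(\Om)\equiv\log\det\Om-\ip{\Sh}{\Om}\;.
\end{align*}
The \emph{graphical lasso} maximizes this function with an $\ell_1$ penalty \citep{Yuan07,Banerjee08}.
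Its entrywise error and support were analyzed by \citet{Ravikumar11}, with the witness method of \citet{Wainwright09}.

To our knowledge, theirs has remained the simplest route to results of this strength.
Witness arguments have since been given for
non-convex penalties \citep{Loh17},
group penalties \citep{Bhowal25},
polyhedral penalties \citep{Graczyk25} and
adversarially perturbed estimation \citep{Xie26}.
In particular, \citet{Graczyk25} sharpen the graphical lasso bounds under a different incoherence condition, while keeping the restricted problem, the remainder estimate and the fixed point argument.
Two general frameworks prove different statements.
\citet{Lee15} combine a restricted problem with restricted strong convexity and bound the $\ell_2$ error, and \citet{Huang12} assume incoherence uniformly over a neighborhood of the true model.

\section{Preliminaries} \label{sec:prelims}

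For each task $k$, let $\bx\tk\in\R^N$, $N\geq2$, have mean zero and covariance $\St\tk\succ\zero$.
We observe $M$ independent copies of $\bx\tk$, and $\Sh\tk$ is the average of their outer products.
For $\rho>0$ and $p\in[1,\infty]$, the estimator is:
\begin{align} \label{eq:problem}
\Oh=\argmax_{(\forall k)\ \Om\tk\succ\zero}\Big(\sum_k\ell_{\Sh\tk}(\Om\tk)-\rho\|\Om\|_{1,p}\Big)\;,
\qquad
\|\Om\|_{1,p}\equiv\sum_{n_1\neq n_2}\|\boldsymbol{\omega}_{n_1n_2}\|_p\;.
\end{align}
Equal sample sizes and unit task weights are the setting of the consistency theorems of \citet{Honorio12}.

Our proof combines three known ideas, which we describe for one task with $\bW=\Oh^{-1}$.
The first is the bound $\mx{\bW-\Sh}\leq\rho$, which is the constraint in the dual problem of \citet{Banerjee08}.
The second is the resolvent identity:
\begin{align*}
\St(\Ot-\Oh)\bW=\bW-\St\;,\qquad\text{where }\Ot=\St^{-1}\;.
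\end{align*}
\citet{Zhao14} and \citet{Yuan17} use this identity, and the latter also its quadratic form, to \emph{define} estimators of a difference of precision matrices.
The third is a direct argument for the lasso, in which the optimality conditions are multiplied by the coefficients outside the true support and a Schur complement is seen to be nonnegative \citep[Chapter 7]{Buhlmann11}.

The step that we have not found in earlier work is to run the lasso argument in the data-dependent inner product given by $\St\otimes\bW$.
The second idea makes the problem exactly linear in this inner product.
The first makes $\St\otimes\bW$ act on sparse matrices almost as $\St\otimes\St$ does.

\section{Consistency Analysis} \label{sec:consistency}

Let $\Ot\tk=(\St\tk)^{-1}$ be the true precision matrices.
The \emph{support union} $\Sup_{\Om}$ of a family $\Om$ is the set of off-diagonal pairs $i$ with $\boldsymbol{\omega}_i\neq\zero$.
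Put:
\begin{align*}
\Sup\equiv\Sup_{\Ot}\cup\{(1,1),\dots,(N,N)\}\;,
\end{align*}
and let $\Supc$ contain the remaining ordered pairs.
The diagonal belongs to $\Sup$, as in \citet{Ravikumar11}.
\citet{Honorio12} omit it in their notation but need it in their proof, which sets a positive definite matrix to zero on $\Supc$.
Appendix~\ref{sec:diagonal} shows that their theorem has to be read in this way.

Let $d$ be the largest number of pairs of $\Sup$ in one row, that is, one plus the maximum degree.
With $\Gt\tk\equiv\St\tk\otimes\St\tk\succ\zero$, the other model-dependent quantities are:
\begin{align*}
s\equiv\max_{nk}\st_{nn}\tk\;,\qquad
\CS\equiv\max_{n_1k}\sum_{n_2}|\st_{n_1n_2}\tk|\;,\qquad
\CG\equiv\max_{i\in\Sup,\,k}\sum_{j\in\Sup}\big|[(\Gt_{\Sup\Sup}\tk)^{-1}]_{ij}\big|\;.
\end{align*}
The mutual incoherence condition is that of \citet{Honorio12}.

\begin{assumption} \label{asm:incoherence}
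For some $\alpha\in(0,1]$, the matrices $\Pt\tk\equiv\Gt_{\Supc\Sup}\tk(\Gt_{\Sup\Sup}\tk)^{-1}$ satisfy:
\begin{align*}
(\forall i\in\Supc)\quad
\Big\|\Big(\sum_{j\in\Sup}|\overline{\psi}_{ij}^{(1)}|,\dots,\sum_{j\in\Sup}|\overline{\psi}_{ij}^{(K)}|\Big)\Big\|_{p'}\leq1-\alpha\;.
\end{align*}
\end{assumption}

\subsection{Sub-Gaussian Random Variables}

A random variable $y$ is sub-Gaussian with parameter $C_1$ if $\Ex[e^{ty}]\leq e^{C_1^2t^2/2}$ for all real $t$.

\begin{theorem} \label{thm:subgaussian}
Suppose that Assumption~\ref{asm:incoherence} holds and that every $x_n\tk/(\st_{nn}\tk)^{1/2}$ is sub-Gaussian with parameter $C_1$.
Fix $\tau>2$ and $C_2\geq4$.
Write $\kappa=C_2K^{1/p'}/\alpha$ and take $\rho=\kappa\eps$, where:
\begin{align*}
\eps=8\sqrt2\,(1+4C_1^2)\,s\,\sqrt{\frac{\log K+\tau\log N}{M}}\;.
\end{align*}
Suppose also that:
\begin{align} \label{eq:samples}
M\geq d^2\,(\log K+\tau\log N)\,\Big(16\sqrt2\,(1+4C_1^2)\,s\,\CS\CG\Big)^2(1+\kappa)^4\;.
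\end{align}
Then, with probability at least $1-2/N^{\tau-2}$, Eq.~\eqref{eq:problem} has a unique solution, and the following hold for $r=\CG(\rho+2\eps)$:
\begin{enumerate}
\item[(a)] $\mx{\Ot\tk-\Oh\tk}\leq r$ for every $k$.
\item[(b)] $\Sup_{\Oh}\subseteq\Sup_{\Ot}$.
\item[(c)] If all nonzero off-diagonal entries of $\Ot^{(1)},\dots,\Ot^{(K)}$ exceed $r$ in magnitude, then $\Sup_{\Oh}=\Sup_{\Ot}$, each of these entries is estimated with the correct sign, and each zero entry has an estimate of magnitude at most $r$.
\end{enumerate}
\end{theorem}

\subsection{Random Variables with Finite High-Order Moment}

For heavier tails, only the accuracy of the sample covariances changes.

\begin{theorem} \label{thm:moments}
Suppose that Assumption~\ref{asm:incoherence} holds and that, for an integer $g\geq1$, every $x_n\tk/(\st_{nn}\tk)^{1/2}$ has $4g$-th moment at most $C_1$.
With $\tau$, $C_2$ and $\kappa$ as above, take $\rho=\kappa\eps$, where:
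\begin{align*}
\eps=2g\,(g(C_1+1))^{\frac1{2g}}\,s\,\sqrt{\frac{K^{1/g}N^{\tau/g}}{M}}\;.
\end{align*}
Suppose also that:
\begin{align} \label{eq:samplesmoments}
M\geq d^2\,K^{1/g}N^{\tau/g}\,\Big(4g\,(g(C_1+1))^{\frac1{2g}}\,s\,\CS\CG\Big)^2(1+\kappa)^4\;.
\end{align}
Then the conclusions of Theorem~\ref{thm:subgaussian} hold with probability at least $1-1/N^{\tau-2}$.
\end{theorem}

\subsection{Comparison to the Primal-Dual Witness Proof}

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
 & \textbf{\citet[Theorem 1]{Honorio12}} & \textbf{Theorem~\ref{thm:subgaussian}} \\
\hline
Range of parameters & $p>1$, $C_2\geq8$ & $p\geq1$, $C_2\geq4$ \\
Factor inside the square in Eq.~\eqref{eq:samples} & $48\sqrt2\max(\CS\CG,\CS^3\CG^2)$ & $16\sqrt2\,\CS\CG$ \\
Entrywise error & $\eps\CG(2+2\kappa)$ & $\eps\CG(2+\kappa)$ \\
Nonzero edge weights must exceed & $\eps\CG(4+4\kappa)$ & $\eps\CG(2+\kappa)$ \\
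Failure probability & $4/N^{\tau-2}$ & $2/N^{\tau-2}$ \\
\hline
\end{tabular}
\caption{\footnotesize Where the two statements differ. The choices of $\eps$ and $\rho$ are identical.}
\label{tab:comparison}
\end{table}

Table~\ref{tab:comparison} shows that Theorem~\ref{thm:subgaussian} implies the original theorem.
Theorem~\ref{thm:moments} implies Theorem 2 of \citet{Honorio12} in the same way.
Lemma~\ref{lem:variance} below gives $\CS^2\CG\geq1$, so the maximum in the table is always its second argument.
The original sample sizes are therefore $9(\CS^2\CG)^2$ times ours.
This ratio is unbounded: it equals $9/t^4$ for two independent variables with variances $1$ and $t\leq1$.

The witness proof has four steps.
It solves a likelihood problem restricted to $\Sup$, bounds the remainder in a Neumann series for the inverse, locates the restricted solution with Brouwer's theorem, and checks strict dual feasibility in order to identify that solution with $\Oh$.
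We work with $\Oh$ throughout.
The first step becomes a linear projection, whose output need not be positive definite or even symmetric.
The second and third steps become the single linear inequality in Eq.~\eqref{eq:absorb}.
From the fourth we keep only the triangle inequality in Eq.~\eqref{eq:incoherence}, where Assumption~\ref{asm:incoherence} enters.
All values of $p$ are handled together.

\section{Concluding Remarks} \label{sec:conclusions}

Support recovery for the $\ell_{1,p}$ regularized log-determinant problem reduces to linear algebra once the error is measured with the true covariance on one side and the fitted covariance on the other.
The term $\CS^3\CG^2$ in the original sample size came from expanding the inverse, and it is not needed.
We have not changed the dependence on $d$, $K$ or $\alpha$, and we make no claim that it is optimal.

\appendix

\section{Detailed Proofs} \label{sec:proofs}

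\subsection{Proof of Theorem \ref{thm:subgaussian}}

We begin with two routine lemmas.
Lemma~\ref{lem:main} is the main argument, and Lemma~\ref{lem:tail} is the tail bound.

\begin{lemma} \label{lem:variance}
For all $n$ and $k$, we have $\st_{nn}\tk\CS\CG\geq1$.
\end{lemma}
\begin{proof}
Fix a task.
Column $(n,n)$ of $\Gt_{\Sup\Sup}$ has entries of magnitude $|\st_{an}\st_{bn}|\leq\st_{nn}\sqrt{\st_{aa}\st_{bb}}\leq\st_{nn}\CS$.
Its product with row $(n,n)$ of $\Gt_{\Sup\Sup}^{-1}$ equals $1$, and that row has $\ell_1$-norm at most $\CG$.
\end{proof}

The next lemma is standard; the shrinkage toward the diagonal appears in \citet{Duchi08}.

\begin{lemma} \label{lem:optimality}
If every $\Sh\tk\succeq\zero$ has a positive diagonal, then Eq.~\eqref{eq:problem} has a unique solution.
It satisfies $(\Oh\tk)^{-1}=\Sh\tk+\rho\bZ\tk$, where $\bZ\tk$ has zero diagonal, $\mx{\bZ\tk}\leq1$, and $\voh_i\tr\bz_i=\|\voh_i\|_p$ for every off-diagonal pair $i$.
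\end{lemma}
\begin{proof}
For $t\in(0,1]$, the matrix $\bQ\tk=(1-t)\Sh\tk+t\,\mathbf{diag}(\Sh\tk)$ is positive definite and has the same diagonal as $\Sh\tk$.
Fix $t$ so small that $\sum_k\ip{\bQ\tk-\Sh\tk}{\Om\tk}\leq\rho\|\Om\|_{1,p}$ for all $\Om$.
The objective is then at most $\sum_k\ell_{\bQ\tk}(\Om\tk)\leq\sum_\lambda(\log\lambda-c\lambda)$, where $\lambda$ runs over the eigenvalues of all the $\Om\tk$, and $c>0$ is the least eigenvalue among the $\bQ\tk$.
Hence its superlevel sets are compact and a maximizer exists.
Strict concavity gives uniqueness.
The rest is the first-order condition: each off-diagonal $\bz_i$ is a subgradient of $\|\cdot\|_p$ at $\voh_i$, which means that $\|\bz_i\|_{p'}\leq1$ and $\voh_i\tr\bz_i=\|\voh_i\|_p$.
\end{proof}

\begin{lemma} \label{lem:main}
Suppose that Assumption~\ref{asm:incoherence} holds, that $\mx{\Sh\tk-\St\tk}\leq\eps$ for all $k$, and that:
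\begin{align} \label{eq:conditions}
\alpha\rho\geq4\eps K^{1/p'}\qquad\text{and}\qquad2d\,\CS\CG\,(\rho+\eps)^2\leq\eps\;.
\end{align}
Then Eq.~\eqref{eq:problem} has a unique solution, and claims (a)--(c) of Theorem~\ref{thm:subgaussian} hold for $r=\CG(\rho+2\eps)$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:conditions} and Lemma~\ref{lem:variance}, $\eps\leq1/(2\CS\CG)\leq\st_{nn}\tk/2$.
The sample variances are thus positive, and Lemma~\ref{lem:optimality} applies.
In Parts I and II we fix a task and omit its index.

\medskip\noindent\emph{Part I.}
We project the error.
Put $\eta=\rho+\eps$ and:
\begin{align*}
\Del=\Ot-\Oh\;,\qquad\bW=\Oh^{-1}\;,\qquad\bA=\Sh-\St\;,\qquad\bE=\bW-\St=\bA+\rho\bZ\;.
\end{align*}
Then $\mx{\bE}\leq\eta$, and multiplying out gives $\St\Del\bW=\bE$.
The form:
\begin{align*}
(\bX,\bY)\mapsto\ip{\bX}{\St\bY\bW}=\ip{\St^{1/2}\bX\bW^{1/2}}{\St^{1/2}\bY\bW^{1/2}}
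\end{align*}
is an inner product on all of $\R^{N\times N}$.
In this inner product, let $\bU$ be the orthogonal projection of $\Del$ onto the matrices that vanish on $\Supc$, and let $\bV=\Del-\bU$.
Thus $\bU_{\Supc}=\zero$ and $[\St\bV\bW]_{\Sup}=\zero$.
Since $\bW=\St+\bE$, the equation $\St\Del\bW=\bE$ becomes:
\begin{align} \label{eq:key}
\St\bU\St+\St\bV\bW=\bE-\bB\;,\qquad\text{where }\bB=\St\bU\bE\;.
\end{align}
The map $\bX\mapsto\St\bX\St$ has matrix $\Gt$.
Reading Eq.~\eqref{eq:key} first on $\Sup$ and then on $\Supc$, we get:
\begin{align}
\bU_{\Sup}&=\Gt_{\Sup\Sup}^{-1}[\bE-\bB]_{\Sup}\;, \label{eq:on}\\
[\St\bV\bW]_{\Supc}&=\rho\bZ_{\Supc}+\bH\;,\qquad\text{where }\bH=[\bA-\bB]_{\Supc}-\Pt\,[\bE-\bB]_{\Sup}\;. \label{eq:off}
\end{align}

\medskip\noindent\emph{Part II.}
We show that $\bU$ is small.
Each row of $\St$ has $\ell_1$-norm at most $\CS$, and each row of $\bU$ has at most $d$ nonzero entries.
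By Eq.~\eqref{eq:on} and Eq.~\eqref{eq:conditions}:
\begin{align} \label{eq:absorb}
\mx{\bB}\leq d\,\CS\,\eta\,\mx{\bU}
\leq d\,\CS\CG\,\eta\,(\eta+\mx{\bB})
\leq\frac{\eps}{2\eta}(\eta+\mx{\bB})
\leq\frac{\eps+\mx{\bB}}{2}\;.
\end{align}
Hence $\mx{\bB}\leq\eps$.
It follows that $\mx{\bE-\bB}\leq\rho+2\eps$, and Eq.~\eqref{eq:on} gives $\mx{\bU}\leq r$.

\medskip\noindent\emph{Part III.}
We show that $\bV\tk=\zero$ for all $k$.
For $i\in\Supc$, collect the $i$-th entries of $\bH^{(1)},\dots,\bH^{(K)}$ in $\bh_i$.
By Part II, Assumption~\ref{asm:incoherence} and Eq.~\eqref{eq:conditions}:
\begin{align} \label{eq:incoherence}
\|\bh_i\|_{p'}\leq2\eps K^{1/p'}+(1-\alpha)(\rho+2\eps)\leq4\eps K^{1/p'}+(1-\alpha)\rho\leq\rho\;.
\end{align}
On $\Sup$, the matrix $\St\tk\bV\tk\bW\tk$ vanishes.
On $\Supc$, both $\Ot\tk$ and $\bU\tk$ vanish, so $\bV\tk$ agrees with $-\Oh\tk$.
Therefore Eq.~\eqref{eq:off}, Lemma~\ref{lem:optimality} and H\"older's inequality give:
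\begin{align*}
\sum_k\ip{\bV\tk}{\St\tk\bV\tk\bW\tk}
=-\sum_{i\in\Supc}\voh_i\tr(\rho\bz_i+\bh_i)
\leq\sum_{i\in\Supc}\|\voh_i\|_p\,(\|\bh_i\|_{p'}-\rho)\leq0\;.
\end{align*}
The left side is a sum of squared norms, so every $\bV\tk$ is zero.

Thus $\Ot\tk-\Oh\tk=\bU\tk$, which proves (a) and (b).
Claim (c) follows from these two, because an error of at most $r$ preserves the sign of any entry whose magnitude exceeds $r$.
\end{proof}

The tail bound is the usual Chernoff argument for products of sub-Gaussian variables \citep[see][Chapter 2]{Wainwright19}.
We include it so that the constants can be checked.

\begin{lemma} \label{lem:tail}
Let $L=\log K+\tau\log N$ and suppose that $M\geq L$.
Under the sub-Gaussian hypothesis of Theorem~\ref{thm:subgaussian}, with probability at least $1-2/N^{\tau-2}$:
\begin{align*}
(\forall k)\quad\mx{\Sh\tk-\St\tk}\leq8C_1^2\,s\sqrt{L/M}\;.
\end{align*}
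\end{lemma}
\begin{proof}
Fix a task and put $v=C_1^2s$, so that $\Ex[e^{tx_n}]\leq e^{vt^2/2}$.
For an independent standard Gaussian $\xi$:
\begin{align*}
\Ex[e^{x_n^2/(4v)}]=\Ex[e^{\xi x_n/\sqrt{2v}}]\leq\Ex[e^{\xi^2/4}]=\sqrt2\;.
\end{align*}
Let $w=x_{n_1}x_{n_2}/(4v)$ and $y=w-\Ex[w]$.
Since $|w|\leq(x_{n_1}^2+x_{n_2}^2)/(8v)$, the Cauchy--Schwarz inequality gives $\Ex[e^{|w|}]\leq\sqrt2$, and then Jensen's inequality gives $\Ex[e^{|y|}]\leq2$.
For $\lambda=\sqrt{L/M}\leq1$ we have $e^{\pm\lambda y}\leq1\pm\lambda y+\lambda^2(e^{|y|}-1)$, so $\Ex[e^{\pm\lambda y}]\leq e^{\lambda^2}$.
Applying Markov's inequality to the $M$ independent copies $y_m$ of $y$:
\begin{align*}
\Prob\big[|\widehat\sigma_{n_1n_2}-\st_{n_1n_2}|>8v\lambda\big]
=\Prob\Big[\Big|\sum_my_m\Big|>2\lambda M\Big]
\leq2e^{M\lambda^2-2M\lambda^2}=\frac{2}{KN^\tau}\;.
\end{align*}
A union bound over the $KN^2$ entries finishes the proof.
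\end{proof}

It remains to combine the lemmas.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:subgaussian}}]
Lemma~\ref{lem:variance} gives $s\CS\CG\geq1$, so Eq.~\eqref{eq:samples} implies $M\geq L$.
By Lemma~\ref{lem:tail}, with the stated probability, $\mx{\Sh\tk-\St\tk}\leq\eps$ for all $k$.
The first condition in Eq.~\eqref{eq:conditions} is $C_2\geq4$.
The second is $2d\,\CS\CG\,\eps(1+\kappa)^2\leq1$, which after squaring is exactly Eq.~\eqref{eq:samples}.
Now apply Lemma~\ref{lem:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:moments}}

We use two classical inequalities for independent uniform signs $\xi_m$.
For independent variables $w_m$ that are independent of the signs, symmetrization gives $\Ex[(\sum_m(w_m-\Ex[w_m]))^{2g}]\leq4^g\,\Ex[(\sum_m\xi_mw_m)^{2g}]$.
For real numbers $a_m$, Khintchine's inequality gives $\Ex[(\sum_m\xi_ma_m)^{2g}]\leq g^g(\sum_ma_m^2)^g$.
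The latter constant follows by replacing the signs with standard Gaussians, since $1\cdot3\cdots(2g-1)\leq g^g$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:moments}}]
Fix a task, and let $w_m$ be the value of $x_{n_1}x_{n_2}$ in sample $m$.
By the Cauchy--Schwarz inequality, $\Ex[w_m^{2g}]\leq C_1s^{2g}$.
The two inequalities above, followed by $(\sum_mw_m^2)^g\leq M^{g-1}\sum_mw_m^{2g}$, give:
\begin{align*}
\Ex\big[(\widehat\sigma_{n_1n_2}-\st_{n_1n_2})^{2g}\big]
\leq\frac{(4g)^g}{M^{2g}}\,\Ex\Big[\Big(\sum_mw_m^2\Big)^g\Big]
\leq\Big(\frac{4g}{M}\Big)^gC_1s^{2g}
\leq\frac{\eps^{2g}}{KN^\tau}\;.
\end{align*}
By Markov's inequality and a union bound, $\mx{\Sh\tk-\St\tk}\leq\eps$ for all $k$ with probability at least $1-1/N^{\tau-2}$.
The two conditions in Eq.~\eqref{eq:conditions} are $C_2\geq4$ and Eq.~\eqref{eq:samplesmoments}, so Lemma~\ref{lem:main} applies.
\end{proof}

\section{The Role of the Diagonal} \label{sec:diagonal}

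The original theorem would be false if $\CG$ and Assumption~\ref{asm:incoherence} were defined with the diagonal left out of $\Sup$.
To see this, take $K=1$ and Gaussian data with:
\begin{align*}
\St=\begin{bmatrix}1&1/2&0\\1/2&1&0\\0&0&t\end{bmatrix}\;,\qquad0<t\leq1\;.
\end{align*}
For $\Sup=\{(1,2),(2,1)\}$, rows $(1,1)$ and $(2,2)$ of $\Pt$ equal $(2/5,2/5)$ and the other rows vanish.
Thus $\alpha=1/5$ is admissible, and no constant in the theorem depends on $t$.
Fix $\tau=4$ and an $M$ large enough to meet all the hypotheses.
Whenever the support is recovered, node $3$ is isolated, and Lemma~\ref{lem:optimality} gives $\widehat\omega_{33}=1/\widehat\sigma_{33}$.
But $|1/\widehat\sigma_{33}-1/t|$ is distributed as $|M/\chi_M^2-1|/t$, which tends to infinity in probability as $t\to0$.
The probability that support recovery and the entrywise bound both hold therefore tends to zero, whereas the theorem would make it at least $5/9$.

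\end{document}
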